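# THE POSSIBLE LAWS OF THE LOGARITHM FOR KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Stute's law of the logarithm gives the $L^2$-norm of the kernel as the limit of the normalized maximal deviation of a kernel estimator from its mean. For i.i.d. samples from continuous distributions on the line, and compactly supported kernels of bounded variation, we determine all functionals of the kernel which can take its place. For distribution functions Lipschitz of order $\beta$, the best almost sure constant is a Choquet integral with respect to Hausdorff content, and one distribution attains it for all these kernels. When the distribution function is an inverse $\beta$-stable subordinator, the limit is an explicit multiple of the $L^{2/\beta}$-norm.

*AMS subject classifications.* Primary 62G07, 60F15; secondary 28A78, 60G52.

*Key words and phrases.* Kernel density estimator, maximal deviation, Hausdorff content, local time.

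**Introduction.** Let $\xi_1,\xi_2,\dots$ be i.i.d. with a continuous distribution function (d.f.) $F$, and let $F_n$ be the empirical d.f. of the first $n$ observations. Denote by $\mathscr K$ the space of right-continuous functions of bounded variation with compact support. For $K\in\mathscr K$ and window-widths $a_n$ put

$$f_n(t)=a_n^{-1}\int K\Big(\frac{t-x}{a_n}\Big)F_n(dx),\qquad D_n(K)=\sup_{t\in\mathbb R}|f_n(t)-\mathbb Ef_n(t)|.$$

Stute (1982b) proved two results on this deviation, for $t$ in an interval and for a class of window-widths called bandsequences. If $F$ has a uniformly continuous density $f$, bounded away from $0$ and $\infty$, the maximal deviation weighted by $f^{-1/2}$ is almost surely equivalent to $(2\ln a_n^{-1}/na_n)^{1/2}\|K\|_2$ (his Theorem 1.3). If $F$ is only Lipschitz, the corresponding unweighted lim sup is bounded in terms of the total variation of $K$ (his Theorem 1.2). He remarked that the second result extends to d.f.'s which are Lipschitz of order $\beta<1$.

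The exact law has since been given functional, multivariate and uniform-in-bandwidth forms; see Deheuvels and Mason (1992), Giné and Guillou (2002), Mason (2004), and Varron and Van Keilegom (2011). These papers assume a continuous density for the exact limit, and the kernel enters through $\|K\|_2$. Einmahl and Mason (2005) obtain the rate for all bounded densities. For distributions without a bounded density, the closest work we know is that of Kim, Shin, Rinaldo and Wasserman (2019). On the line, for a distribution of volume dimension $\beta$ and under their conditions, they give an upper bound of order $(\ln a_n^{-1}/na_n^{2-\beta})^{1/2}$ and a lower bound without the logarithm.

We show how far Stute's two theorems can be carried. For all kernels in $\mathscr K$ and all bandsequences, the best constant in the second theorem, over the d.f.'s Lipschitz of order $\beta\in(0,1]$ with constant $M$, is

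$$\Big(M\int_0^\infty \mathscr H^\beta_\infty\{K^2>y\}\,dy\Big)^{1/2},$$

where $\mathscr H_\infty^\beta$ is Hausdorff content (Theorem 2.3). In particular, the logarithm cannot be removed over this class.

This is the extreme case of a classification. Suppose that, for some continuous $F$ and some bandsequence, $c_nD_n(K)$ converges in probability to a finite constant $\Lambda(K)$ for every $K\in\mathscr K$, with $\Lambda\not\equiv0$. Then $\Lambda(K)^2$ is a monotone, translation invariant norm of $K^2$, homogeneous of some degree $\beta\in[0,1]$ under dilations. Conversely, every such norm occurs (Corollary 2.2). At $\beta=1$ the only limits are the multiples of $\|K\|_2$, and at $\beta=0$ those of $\|K\|_\infty$. For each intermediate $\beta$ there are infinitely many nonproportional ones.

Section 3 shows that the new limits also arise naturally. For instance, when $F$ is a Brownian local time, the law of the logarithm holds with $\|K\|_4$.

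**1. Limit theorems.** Following Stute (1982a), call $(a_n)_n$ a *bandsequence* if

$$\text{(i) } a_n\downarrow0,\ na_n\uparrow\infty,\qquad \text{(ii) } \ln a_n^{-1}=o(na_n),\qquad\text{(iii) } \ln\ln n=o(\ln a_n^{-1}).$$

By (i), $a_{n+1}/a_n\to1$. Considering $a_n\ge n^{-1/2}$ and $a_n<n^{-1/2}$ separately, we get from (ii)

$$n^{-1/2}\ln n=o\big((a_n\ln a_n^{-1})^{1/2}\big).\tag{1.1}$$

Let $\mathscr K_+$ consist of the nonnegative members of $\mathscr K$. Write $\chi=1_{[0,1)}$ and $\varphi_c=\varphi(\cdot/c)$. A step function is a finite linear combination of indicators of bounded intervals $[c,d)$. Each member of $\mathscr K$ is a uniform limit of step functions with a common bounded support. Throughout, $[-R,R]$ contains the support of the kernel at hand, and $C$ denotes constants independent of $n$ and $a$.

For $\varphi\in\mathscr K_+$ and $a>0$ define

$$v_a(\varphi,t)=\int\varphi\Big(\frac{t-x}a\Big)F(dx),\qquad m(a)=\sup_t\,[F(t)-F(t-a)],$$

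$$\Psi_a(\varphi)=\sup_T\frac{\ln|T|}{|T|}\sum_{t\in T}v_a(\varphi,t),\qquad \Psi_a^0(\varphi)=\sup_T\ \ln|T|\,\min_{t\in T}v_a(\varphi,t).$$

Here $T$ runs through the nonempty finite sets which are *$a$-separated*, that is, whose points are at least $a$ apart.

LEMMA 1.1. *Let $0\ne\varphi\in\mathscr K_+$ and $\varepsilon>0$. The constants in* (a)–(d) *do not depend on $F$.*

(a) *$\Psi_a$ is sublinear, monotone and translation invariant. Moreover, $\Psi_a(\varphi)\asymp\Psi_a(\chi)$ and $\sup_tv_a(\varphi,t)\asymp m(a)\le3\Psi_a(\chi)$. If $\varphi,\psi\in\mathscr K_+$ vanish off $[-R,R]$, then*
$$|\Psi_a(\varphi)-\Psi_a(\psi)|\le(2R+2)\|\varphi-\psi\|_\infty\Psi_a(\chi).$$

(b) *For $a$-separated $T$ we have $\sum_{t\in T}\varphi((t-x)/a)\le C$ for all $x$, and hence $\sum_{t\in T}v_a(\varphi,t)\le C$. If $v_a(\varphi,\cdot)\le y\le C/e$, then $\Psi_a(\varphi)\le y\ln(C/y)$.*

(c) $\Psi_a^0(\varphi)\le\Psi_a(\varphi)\le(1+\varepsilon)\Psi_a^0(\varphi)+Cm(a)$.

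(d) *$|\Psi_{ca}(\varphi)-\Psi_a(\varphi_c)|\le Cm(a)$, uniformly for $c$ in a compact subset of $(0,\infty)$.*

(e) $\liminf_{a\to0}\Psi_a(\chi)/(a\ln a^{-1})>0$.

PROOF. (a) The first sentence is clear from the definition. Each of $\varphi,\chi$ is dominated by a multiple of a finite sum of translates of the other. Likewise $|\varphi-\psi|$ is dominated by $\|\varphi-\psi\|_\infty$ times a sum of at most $2R+2$ translates of $\chi$. Sets with two points give $m(a)\le3\Psi_a(\chi)$.

(b) At most $2R+1$ summands are nonzero. Therefore $\Psi_a(\varphi)\le\sup_k\min(y,C/k)\ln k$.

(c) Let $v_1\ge\dots\ge v_k$ be the values of $v_a(\varphi,\cdot)$ on $T$. Then $v_1\le Cm(a)$, and $v_j\le\Psi_a^0(\varphi)/\ln j$ for $j\ge2$. For large $k$ use $k^{-1}\ln k\sum_{j=2}^k1/\ln j\to1$. For bounded $k$ use the bound on $v_1$.

(d) The two quantities are suprema of the same expression, over $ca$-separated and over $a$-separated sets. Let $q\ge\max(c,1/c)$ be an integer. A set $T$ of either kind with $|T|\geq q$ splits, by taking every $q$th point, into $q$ sets of the other kind. Each has at least $|T|/2q$ points, and on one of them the average is at least that on $T$. Thus at most $C\ln(2q)\,m(a)$ is lost. Sets with $|T|<q$ contribute no more than this.

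(e) Take for $T$ a grid of mesh $a$ covering a fixed interval of $F$-measure at least $1/2$. □

We may assume that $n^{1/2}(F_n-F)=\alpha_n\circ F$, where $\alpha_n$ is a uniform empirical process. Put

$$X_n(K,a)=\sup_t\Big|\int\alpha_n(F(t-ay))\,K(dy)\Big|.$$

By Fubini's theorem, $X_n(K,a_n)=n^{1/2}a_nD_n(K)$. Note also that $\int K(dy)=0$.

Two standard tools will be used. By Komlós, Major and Tusnády (1975), for each $n\ge2$ a version of $\alpha_n$ and a Brownian motion $W$ can be constructed so that, with an absolute constant $C$,

$$\mathbb P\Big(\sup_{0\le u\le 1}|\alpha_n(u)-W(u)+uW(1)|>Cn^{-1/2}\ln n\Big)\le n^{-2}.\tag{1.2}$$

Further, let $G$ be the supremum of the absolute value of a bounded, separable, centered Gaussian process with variances at most $\sigma^2$. If $\mu$ is the mean or the median of $G$, each of the events $G>\mu+u$ and $G<\mu-u$ has probability at most $\exp(-u^2/2\sigma^2)$. This is Gaussian concentration; see Ledoux (2001).

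The next theorem reduces the problem to the study of $\Psi_a$. It rests on the familiar fact that the maximum of independent normal variables with standard deviations $\sigma_1\ge\sigma_2\ge\cdots$ is of order $\max_j\sigma_j\sqrt{\ln(j+1)}$.

THEOREM 1.2. *For $K\in\mathscr K$ and $\varepsilon>0$ there is a $C$ such that, for all continuous $F$ and all $a>0$, $n\ge2$, $u\ge1$,*

$$\Big|X_n(K,a)-\sqrt{2\Psi_a(K^2)}\Big|\le\varepsilon\sqrt{\Psi_a(K^2)}+C\big(u\sqrt{m(a)}+n^{-1/2}\ln n\big)$$

*with probability at least $1-n^{-2}-4e^{-u^2}$.*

PROOF. Let $K\neq0$, and abbreviate $\Psi=\Psi_a(K^2)$, $m=m(a)$. The process $Z(t)=\int W(F(t-ay))K(dy)$ is continuous and Gaussian, with covariance

$$\int K\Big(\frac{t-x}a\Big)K\Big(\frac{t'-x}a\Big)F(dx).$$

Its variance is $v_a(K^2,t)$, whose supremum $\sigma^2$ is of order $m$. Put $G=\sup|Z|$. By (1.2), outside an event of probability at most $n^{-2}$,

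$$|X_n(K,a)-G|\le C\big(m|W(1)|+n^{-1/2}\ln n\big).\tag{1.3}$$

By concentration it suffices to show that the median of $G$ is within $\varepsilon\sqrt\Psi+C\sqrt m$ of $\sqrt{2\Psi}$. Fix $\delta\in(0,1)$.

Let $G_j$ and $\sigma_j^2$ be the maxima of $|Z|$ and of its variance on $[ja,(j+1)a]$. Since $\int K(dy)=0$, the variable $G_j$ is at most the variation of $K$ times the oscillation of $W$ on a fixed interval of length at most $m((2R+1)a)$. Hence $\mathbb EG_j\le C\sqrt m$.

Treating even and odd $j$ separately, the definition of $\Psi$ shows that $A(z)=\#\{j:\sigma_j^2\ge1/z\}$ is at most $2e^{\Psi z}$. Also $A(z)=0$ for $z<\sigma^{-2}$. With $p=(1+\delta)\Psi+B\sigma^2$, concentration gives

$$\mathbb P\big(G>C\sqrt m+\sqrt{2p}\big)\le\sum_je^{-p/\sigma_j^2}=\int_0^\infty pe^{-pz}A(z)\,dz\le2(1+\delta^{-1})e^{-B}.$$

This is less than $1/2$ for a suitable $B=B(\delta)$, which bounds the median from above.

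Conversely, an $a$-separated set $T$ contains at least $|T|/(2R+2)$ points more than $2Ra$ apart. At these points $Z$ has independent values. The median of the maximum of $k$ independent $|\mathscr N(0,1)|$ variables is asymptotic to $\sqrt{2\ln k}$. So the median of $G$ is at least

$$\big((1-\delta)\sqrt{2\ln|T|}-C\big)\min_{t\in T}v_a(K^2,t)^{1/2}.$$

Take the supremum over $T$, apply Lemma 1.1(c), and choose $\delta$ small. □

An almost sure version holds when the modulus of continuity of $F$ is controlled.

THEOREM 1.3. *Suppose that $m(a)=O(w(a))$ as $a\to0$, where $w(a)=a^\beta(\ln a^{-1})^\eta$, $0<\beta\le1$ and $\eta\ge0$. Put $b(a)^2=w(a)\ln a^{-1}$. For each $K\in\mathscr K$ and each bandsequence, almost surely all limit points of*

$$X_n(K,a_n)^2/2b(a_n)^2$$

*lie between the lower and upper limits of $\Psi_a(K^2)/b(a)^2$ as $a\to0$.*

PROOF. Fix $0<\delta<1/4$, let $n_k=\lfloor(1+\delta)^k\rfloor$, and write $a=a_{n_k}$. Lemma 1.1(a), (b) give $\Psi_a(K^2)=O(b(a)^2)$. Apply Theorem 1.2 with $u^2=2\ln k$, which is $o(\ln a^{-1})$ by (iii). By (1.1) and Borel–Cantelli,

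$$X_{n_k}(K,a)=\sqrt{2\Psi_a(K^2)}+o(b(a))\quad\text{a.s.}\tag{1.4}$$

Put $U_n=n^{1/2}\alpha_n$ and $\|U\|_h=\sup_{|u-u'|\le h}|U(u)-U(u')|$. For large $k$ and $n_k\le n\le n_{k+1}$, condition (i) gives $(1-2\delta)a\le a_n\le a$. Hence

$$\big|n^{1/2}X_n(K,a_n)-n_k^{1/2}X_{n_k}(K,a)\big|\le C\big(\|U_{n_k}\|_{h_1}+\|U_n-U_{n_k}\|_{h_2}\big),\tag{1.5}$$

where $h_1=Cw(2\delta Ra)$ and $h_2=Cw(Ra)$.

The expected $h$-oscillation of the Brownian bridge is $O(\sqrt{h\ln h^{-1}})$. So (1.2) and concentration yield, for $l\ge2$ and $h\le1/2$,

$$\mathbb P\big(\|U_l\|_h>C(\sqrt{lh\ln h^{-1}}+\ln l)\big)\le l^{-2}+h.$$

As in Giné and Guillou (2002), we combine this with the inequality of Montgomery-Smith (1993) for i.i.d. sums,

$$\mathbb P\big(\max_{j\le l}\|U_j\|_h>x\big)\le9\,\mathbb P(\|U_l\|_h>x/30),$$

taking $l=n_{k+1}-n_k$. By (iii), $h_1$ and $h_2$ are summable in $k$. Almost surely, therefore, the right side of (1.5) is eventually at most $C\delta^{\beta/2}n_k^{1/2}b(a)$, with $C$ independent of $\delta$.

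Finally, $n^{1/2}b(a_n)=(1+O(\delta))\,n_k^{1/2}b(a)$. Use (1.4) and let $\delta\downarrow0$. □

We now describe the possible limits. A functional $N:\mathscr K_+\to[0,\infty)$, not identically zero, will be called a *$\beta$-norm* if it is monotone, subadditive and positively homogeneous, and

$$N\Big(\varphi\Big(\frac{\cdot-t}{c}\Big)\Big)=c^\beta N(\varphi),\qquad t\in\mathbb R,\ c>0.$$

As in Lemma 1.1(a), such an $N$ is positive at every $\varphi\ne0$, and continuous under uniform convergence with a common bounded support. Since $N(\chi)\le N(\chi_2)\le2N(\chi)$, we have $0\le\beta\le1$.

The scaling argument in the following proof is of the kind used by Lamperti (1962) for limits of rescaled processes.

THEOREM 1.4. *Let $F$ be continuous, let $(a_n)_n$ be a bandsequence, and let $c_n>0$. Suppose that*

$$c_nD_n(K)\to\Lambda(K)\quad\text{in probability for every }K\in\mathscr K,\tag{1.6}$$

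*where the $\Lambda(K)$ are finite constants, not all zero. Then $\Lambda(K)=N(K^2)^{1/2}$ for a $\beta$-norm $N$ with $0\le\beta\le1$, and*

$$c_n=n^{1/2}a_n^{1-\beta/2+o(1)}.$$

PROOF. Put $b_n=(n/2)^{1/2}a_n/c_n$ and $d_n^2=\Psi_{a_n}(\chi)$. By (1.1) and Lemma 1.1(e), $n^{-1/2}\ln n=o(d_n)$. Fix $K_0$ with $\Lambda(K_0)>0$. Theorem 1.2 shows that $X_n(K_0,a_n)/d_n$ is tight, so $b_n=O(d_n)$. It then follows from (1.6) that, for some finite $x$,

$$\mathbb P(X_n(K_0,a_n)>xd_n)\to0.$$

We claim that $m(a_n)=o(d_n^2)$. Otherwise, along a subsequence, the variable $G$ in (1.3) dominates the absolute value of a centered normal variable with variance of order $d_n^2$. The error in (1.3) is $o_{\mathbb P}(d_n)$, because $m(a_n)\to0$ and $m(a_n)\le 3d_n^2$. This contradicts the last display.

Theorem 1.2 now gives $X_n(K,a_n)=\sqrt{2\Psi_{a_n}(K^2)}+o_{\mathbb P}(d_n)$ for every $K$. Taking $K=K_0$ shows that $b_n\asymp d_n$. Consequently

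$$N(\varphi):=\lim_n\Psi_{a_n}(\varphi)/b_n^2\tag{1.7}$$

exists for $\varphi=K^2$ and equals $\Lambda(K)^2$. In particular it exists for nonnegative step functions, and by Lemma 1.1(a) on all of $\mathscr K_+$. It is sublinear, monotone, translation invariant, and positive at every $\varphi\neq0$.

It remains to study dilations. Let $n,n'\to\infty$ in such a way that $a_{n'}/a_n\to c$. This can be arranged for each $c>0$, since $a_{n+1}/a_n\to1$. For continuous $\varphi\ne0$, Lemma 1.1(a), (d) give $\Psi_{a_{n'}}(\varphi)/b_n^2\to N(\varphi_c)$. Thus

$$b_{n'}^2/b_n^2\to N(\varphi_c)/N(\varphi).\tag{1.8}$$

The right side is therefore independent of the continuous function $\varphi$, and so is multiplicative in $c$. The choice $\varphi(x)=(1-|x|)^+$ shows that it is nondecreasing. Hence it equals $c^\beta$ for some $\beta\ge0$.

If $\beta>0$, domination by a trapezoid gives $N(1_I)=O(|I|^\beta)$ for intervals $I$. A step function agrees with a continuous piecewise linear function, with the same bound, outside a fixed number of arbitrarily short intervals. So $N(\varphi_c)=c^\beta N(\varphi)$ extends to step functions, and then to $\mathscr K_+$.

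If $\beta=0$, let $\varphi,\psi$ be continuous with $\sup\psi<\sup\varphi$. Then $\psi$ lies below a translate of a dilate of $\varphi$, whence $N(\psi)\le N(\varphi)$. So $N$ is a multiple of the supremum on continuous functions. By monotonicity and right-continuity the same holds on $\mathscr K_+$.

Finally, apply (1.8) along indices $n_k$ with $a_{n_k}\sim2^{-k}$. This gives $b_{n_k}^2=2^{-k(\beta+o(1))}$. By (1.8) and a subsequence argument, $b_n\asymp b_{n_k}$ for $n_k\le n\le n_{k+1}$. Hence $b_n^2=a_n^{\beta+o(1)}$. □

The two ends of the scale are rigid. Comparison with multiples of indicators shows that a $0$-norm is a multiple of $\sup\varphi$. For a $1$-norm, subadditivity gives $N(\varphi)\le N(\chi)\int\varphi$. If $\varphi\le A1_I$, then also

$$N(\varphi)\ge N(A1_I)-N(A1_I-\varphi)\ge N(\chi)\int\varphi.$$

So, whenever (1.6) holds at Stute's rate, even up to a factor $a_n^{o(1)}$, its limit must be a multiple of $\|K\|_2$.

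For some $F$ no norming produces a nonzero law (1.6). Let $F$ be the Cantor function and $\gamma=\ln2/\ln3$. As $F$ is subadditive, $m(a)=F(a)$. If $3^{-k-1}<a\le3^{-k}$, each of the $2^k$ intervals of generation $k$ begins with an interval of length $a$ and mass $F(a)$. With Lemma 1.1(b) this gives $\Psi_a(\chi)\sim\gamma F(a)\ln a^{-1}$. By (1.7) and Lemma 1.1(d), a law (1.6) would force $F(ca_n)/F(a_n)\to c^\beta$ for all $c>0$. The choice $c=3$ gives $\beta=\gamma$. The choice $c=3/2$ gives $\beta=0$, since $F$ is constant on each $[3^{-k},2\cdot3^{-k}]$.

**2. Optimal constants.** Write $F\in\mathrm{Lip}(\beta,M)$ if $|F(x)-F(y)|\le M|x-y|^\beta$ for all real $x,y$. We first show that the description in Theorem 1.4 cannot be narrowed.

THEOREM 2.1. *Let $N$ be a $\beta$-norm with $0<\beta\le1$, and put $M=N(\chi)$. There is an absolutely continuous $F\in\mathrm{Lip}(\beta,M)$ with compact support such that, for each $K\in\mathscr K$ and each bandsequence,*

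$$\lim_{n\to\infty}\sqrt{\frac{na_n^{2-\beta}}{2\beta\ln a_n^{-1}}}\;D_n(K)=N(K^2)^{1/2}\quad\text{a.s.}$$

PROOF. By Theorem 1.3 it suffices to find such an $F$ with

$$\Psi_a(\varphi)/(\beta a^\beta\ln a^{-1})\to N(\varphi)\quad\text{as }a\to0,\qquad\varphi\in\mathscr K_+.\tag{2.1}$$

For $\beta=1$ we have $N(\varphi)=M\int\varphi$, and the uniform distribution on $[0,1/M]$ will do. So let $\beta<1$.

We first find smooth, compactly supported, nonzero functions $g_i\ge0$ such that

$$N(\varphi)=\sup_{i\ge1}\int\varphi g_i\,dx,\qquad\varphi\in\mathscr K_+.\tag{2.2}$$

Fix a nonzero $\psi\in\mathscr K_+$. By Hahn–Banach there is a linear functional on $\mathscr K$ which is dominated by $K\mapsto N(K^+)$ and takes the value $N(\psi)$ at $\psi$. It is positive, and its value at $1_I$ is at most $M|I|^\beta$. It is therefore integration against an atomless measure $\nu$, first on step functions and then on $\mathscr K$.

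Restrict $\nu$ to a bounded interval containing the support of $\psi$, and convolve it with a smooth probability density of small support. The resulting density $g$ satisfies $\int\varphi g\le N(\varphi)$ for all $\varphi$, by translation invariance. As the support of the mollifier shrinks, $\int\psi g\to N(\psi)$, since $\psi$ is continuous $\nu$-almost everywhere.

Do this for all step functions $\psi$ with rational values and break points. Since $\beta>0$, these are dense for the distance $N(|\varphi-\psi|)$, and (2.2) follows.

Now put

$$\lambda=M^{1/\beta}/9,\qquad s_k=e^{-\sqrt k},\qquad p_{ik}=s_k^\beta\int g_i.$$

A *cell of type $(i,k)$* is an interval of length $p_{ik}/\lambda$. If $c$ is its center, it carries the density $s_k^{\beta-1}g_i((c-x)/s_k)$, of total mass $p_{ik}$. Since $\beta<1$, this density is supported in the middle half of the cell for all $k\ge k_i$, say.

For each $i\geq 1$ and $k\ge k_i$ take $\lfloor2^{-i-1}k^{-2}/p_{ik}\rfloor$ such cells. Their total mass is less than one, so they can be laid side by side in $[0,1/\lambda]$. Give the rest of that interval density $\lambda$. This defines $F$.

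Let $I$ be an interval contained in no cell. Any cell whose middle half meets $I$ has length at most $4|I|$, and its mass is $\lambda$ times its length. Hence

$$F(I)\le\min(1,9\lambda|I|)\le M|I|^\beta.\tag{2.3}$$

If, on the other hand, $x\mapsto\varphi((t-x)/a)$ vanishes outside a cell of type $(i,k)$ with center $c$, then

$$v_a(\varphi,t)=s_k^\beta\int\varphi\Big(\frac{t-c+s_ky}{a}\Big)g_i(y)\,dy\le s_k^\beta(a/s_k)^\beta N(\varphi)=a^\beta N(\varphi).\tag{2.4}$$

Taking $\varphi=\chi$, we see that $F\in\mathrm{Lip}(\beta,M)$. In general, (2.3) and (2.4) give $v_a(\varphi,\cdot)\le\max(a^\beta N(\varphi),Ca)$. Lemma 1.1(b) now yields the upper bound in (2.1).

For the lower bound fix $i$, and choose $k$ with $s_{k+1}<a\le s_k$. Let $T$ consist of the centers of the cells of type $(i,k)$. For small $a$ this set is $a$-separated, and $\ln|T|\sim\beta\ln a^{-1}$. Since $s_k/a\to1$, the equality in (2.4) gives $a^{-\beta}v_a(\varphi,t)\to\int\varphi g_i$ on $T$. Now use (2.2). □

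COROLLARY 2.2. *Fix a bandsequence and a functional $\Lambda:\mathscr K\to[0,\infty)$, $\Lambda\not\equiv0$. There exist a continuous $F$ and constants $c_n>0$ satisfying* (1.6) *if and only if $\Lambda(K)=N(K^2)^{1/2}$ for some $\beta$-norm $N$, $0\le\beta\le1$.*

PROOF. Only $N(\varphi)=\|\varphi\|_\infty$ remains to be realized. For $j\ge1$, give the cell $[1/(j+1),1/j]$ a mass equal to its length, spread with density $e^j$ over a concentric subinterval. Put $L=\ln a^{-1}$, and fix $\varphi\ne0$ and $0<\varepsilon<1/2$.

As in (2.3), a window $[t-Ra,t+Ra]$ contained in no cell has mass $O(a)$. One contained in a cell with $j\le(1-\varepsilon)L$ has mass $O(a^\varepsilon)$. The other cells have total mass $O(1/L)$, and each has mass at most $((1-\varepsilon)L)^{-2}$. In particular $m(a)=O(L^{-2})$.

Let $T$ be $a$-separated, with $y=\min_Tv_a(\varphi,\cdot)>0$. If $y\le Ca^\varepsilon$, then $y\ln|T|\le y\ln(C/y)=o(L^{-2})$. Otherwise all the windows lie in cells with $j>(1-\varepsilon)L$. Then $y\le\|\varphi\|_\infty((1-\varepsilon)L)^{-2}$, and Lemma 1.1(b) gives $|T|\le C/(Ly)$. Thus

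$$\Psi^0_a(\varphi)\le(1-\varepsilon)^{-2}(1+o(1))\,\|\varphi\|_\infty L^{-2}\ln L.$$

Conversely, each cell with $L\le j\le(1+\varepsilon)L$ has its mass on an interval of length $o(a)$. By right-continuity, there is a point $t$ within $O(a)$ of its center with $v_a(\varphi,t)\ge(1-\varepsilon)\|\varphi\|_\infty/(j(j+1))$. These points are $a$-separated, and their number is asymptotic to $\varepsilon L$.

Letting $\varepsilon\downarrow0$ and using Lemma 1.1(c), we obtain $\Psi_a(\varphi)\sim\|\varphi\|_\infty L^{-2}\ln L$. Since $m(a)=o(\Psi_a(\varphi))$, Theorem 1.2 completes the proof. □

We turn to the best constant in Stute's Theorem 1.2. Let $\mathscr H_\infty^\beta(E)$ be the infimum of $\sum|I_j|^\beta$ over all countable covers of $E$ by intervals, and put

$$H_\beta(\varphi)=\int_0^\infty\mathscr H_\infty^\beta\{\varphi>y\}\,dy.$$

The duality between such Choquet integrals and measures satisfying a Lipschitz condition of order $\beta$ is classical; see Adams (1988).

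THEOREM 2.3. *Let $0<\beta\le1$ and $M>0$. For each $F\in\mathrm{Lip}(\beta,M)$, each $K\in\mathscr K$ and each bandsequence,*

$$\limsup_{n\to\infty}\sqrt{\frac{na_n^{2-\beta}}{2\beta\ln a_n^{-1}}}\;D_n(K)\le\big(MH_\beta(K^2)\big)^{1/2}\quad\text{a.s.}\tag{2.5}$$

*There is an $F\in\mathrm{Lip}(\beta,M)$, depending neither on $K$ nor on the bandsequence, for which the limit exists almost surely and equals the right side.*

PROOF. Covering the level sets of $\varphi$ gives $v_a(\varphi,t)\le Ma^\beta H_\beta(\varphi)$. So (2.5) follows from Lemma 1.1(b) and Theorem 1.3.

Since $H_\beta(\chi)=1$, the second assertion follows from Theorem 2.1 once $H_\beta$ is known to be a $\beta$-norm. Only subadditivity needs proof, and for this we use the standard uncrossing argument. If $\varphi,\psi$ vanish off an interval $I$, then $|H_\beta(\varphi)-H_\beta(\psi)|\le|I|^\beta\|\varphi-\psi\|_\infty$. By homogeneity it therefore suffices to consider integer-valued step functions. For these we claim that

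$$H_\beta(\varphi)=\inf\Big\{\sum|I_j|^\beta:\ \sum1_{I_j}\ge\varphi\Big\},\tag{2.6}$$

where the infimum is over finite families of intervals $[c,d)$. The right side is plainly subadditive.

To get "$\ge$" in (2.6), combine covers of the sets $\{\varphi\ge k\}$, $k\geq 1$. By compactness these covers may be taken finite.

For "$\le$", take any admissible family. Whenever two of its intervals intersect and neither contains the other, replace them by their union and their intersection. This preserves $\sum1_{I_j}$ and, by concavity, does not increase $\sum|I_j|^\beta$. It strictly increases $\sum|I_j|^2$ and creates no new endpoints, so the procedure stops.

Any two intervals are then disjoint or nested. Remove one copy of each maximal interval, and repeat. The intervals removed at the $k$th step cover $\{\varphi\ge k\}$. This proves (2.6). □

The bound (2.5) also holds in Stute's local setting, where $F$ is Lipschitz only on an open interval $J$ and $t$ stays a fixed distance inside $J$. To see this, move the observations outside $J$ to a distant interval carrying a small uniform density, so that the new d.f. lies in $\mathrm{Lip}(\beta,M)$. The norming in (2.5) agrees with his remark on $\beta<1$, provided $a_n$ is replaced by $a_n^\beta$ in the prefactor of $f_n$ as well.

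For $\beta=1$ the constant is $M^{1/2}\|K\|_2$. For the triangular kernel $(1-|x|)^+$, one finds $H_\beta(K^2)=2^{\beta+1}/((\beta+1)(\beta+2))$.

Theorems 2.1 and 2.3 show that $H_\beta$ is the largest $\beta$-norm with $N(\chi)=1$. Two others are $\|\varphi\|_{1/\beta}$ and $\sup_I|I|^{\beta-1}\int_I\varphi$. For $0<\beta<1$, these three take the values $2$, $2^\beta$ and $1$ at the indicator of two distant unit intervals. Their convex combinations already give a continuum of nonproportional laws with the same rate.

**3. Sampling from a local time.** The distributions of Section 2 were built for the purpose. We now treat a classical family. Let $\tau$ be a stable subordinator of index $0<\beta<1$, normalized by $Ee^{-\lambda\tau(u)}=e^{-u\lambda^\beta}$, and let

$$F(x)=\mathrm{Leb}\{0\le u\le1:\tau(u)\le x\}.$$

This is the local time on the range of $\tau$, stopped when it reaches one. It is a continuous singular d.f. We fix the path $\tau$ and then draw the sample from $F$.

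THEOREM 3.1. *For almost every path $\tau$ the following holds. For each $K\in\mathscr K$ and each bandsequence, with probability one,*

$$\lim_{n\to\infty}\sqrt{\frac n2}\,\Big(\frac{a_n}{\ln a_n^{-1}}\Big)^{1-\beta/2}D_n(K)=\frac{\beta^{1-\beta}}{(2-\beta)^{1-\beta/2}}\Big(\int|K(x)|^{2/\beta}dx\Big)^{\beta/2}.$$

The exact modulus of continuity of this $F$ is due to Hawkes (1971). Its points of exceptionally fast growth were studied by Shieh and Taylor (1998) and Marsalle (1999). The counting below is in the spirit of those papers, but has to take account of the shape of $F$ within a window.

PROOF. Put $q=1/(1-\beta)$ and $\kappa=(1-\beta)\beta^{\beta/(1-\beta)}$. Chernoff's bound gives

$$P(\tau(y)\le x)\le\exp\{-\kappa(y/x^\beta)^q\}.\tag{3.1}$$

The logarithms of the two sides are asymptotically equal as $y/x^\beta\to\infty$; see Hawkes (1971).

Write $L=\ln a^{-1}$, $w(a)=a^\beta L^{1-\beta}$, $\|\varphi\|=\|\varphi\|_{1/\beta}$, and again $s_k=e^{-\sqrt k}$. By differentiation,

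$$A:=\max_{z\ge0}z(\beta-\kappa z^q)=\beta^{2-2\beta}(2-\beta)^{\beta-2}.$$

In view of Lemma 1.1(c) and Theorem 1.3, it suffices to show that, almost surely, $m(a)=O(w(a))$ and

$$\Psi_a^0(\varphi)/(w(a)L)\to A\|\varphi\|\qquad\text{for all }\varphi\in\mathscr K_+.\tag{3.2}$$

If $a$ is small and $m(a)>(z+2)w(a)$, some multiple $u\in[0,1]$ of $a^\beta$ satisfies $\tau(u+zw(a))-\tau(u)\le a$. By (3.1) this has probability at most $2a^{\kappa z^q-\beta}$. For large $z$ this is summable along $a=s_k$. As $m$ is monotone, $m(a)=O(w(a))$.

Each $\varphi\in\mathscr K_+$ can be approximated in $L^{1/\beta}$ from above by step functions, and from below by continuous piecewise linear functions, both taken from fixed countable families. By monotonicity it is enough to prove the upper bound in (3.2) for a fixed nonzero step function and the lower bound for a fixed continuous function. After a translation, we may assume that $\psi(x)=\varphi(-x)$ vanishes outside $[0,R]$, with $R\ge2$.

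*The upper bound.* Let $\psi$ take the values $\psi_1,\dots,\psi_r$ on consecutive intervals of lengths $d_1,\dots,d_r$, starting at zero. Fix $z,\varepsilon>0$ and put $s=s_k$.

Consider $r$-tuples $(Q_1,\dots,Q_r)$ of disjoint closed, possibly empty, subintervals of $[0,1]$ with endpoints in $s^\beta\mathbb Z$. We require that their union have diameter at most $s^\beta\ln s^{-1}$, and that

$$\sum_i\psi_i|Q_i|\ge z\|\varphi\|w(s).$$

There are at most $s^{-\beta+o(1)}$ such tuples. Call one *slow* if, for each $i$, the increment of $\tau$ over $Q_i$ is at most $sd_i$. By Hölder's inequality,

$$\sum_i\psi_i|Q_i|\le s^\beta\|\varphi\|\Big(\sum_i\big(|Q_i|/(sd_i)^\beta\big)^q\Big)^{1/q}.$$

So (3.1) and the independence of the increments show that a tuple is slow with probability at most $s^{\kappa z^q}$. By Markov's inequality and Borel–Cantelli, the number of slow tuples is eventually at most $s^{-(\beta-\kappa z^q+\varepsilon)}$.

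Now let $k$ be large and $s_{k+1}<a\le s$. Suppose that $v_a(\varphi,t)\ge(z+\varepsilon)\|\varphi\|w(s)$. With $x_i=t+a(d_1+\dots+d_i)$ we have

$$v_a(\varphi,t)=\sum_i\psi_i\,[F(x_i)-F(x_{i-1})].$$

Let $Q_i$ be the largest closed interval with endpoints in $s^\beta\mathbb Z$ inside $(F(x_{i-1}),F(x_i))$. The loss in length is at most $2s^\beta=o(w(s))$, and $\tau$ maps $Q_i$ into $[x_{i-1},x_i]$. The diameter condition holds because $m(Ra)=O(w(s))$. Thus $t$ gives rise to a slow tuple.

This tuple determines $t$ to within $Ra$. An $a$-separated set of such points $t$ therefore has at most $Cs^{-(\beta-\kappa z^q+\varepsilon)}$ elements.

Let $T$ be any $a$-separated set, and write $\min_Tv_a(\varphi,\cdot)=z_0\|\varphi\|w(s)$. Then $z_0$ is bounded, since $m(a)=O(w(a))$. If $z_0\ge2\varepsilon$, apply the preceding count to the multiple $z$ of $\varepsilon$ with $z_0-2\varepsilon<z\le z_0-\varepsilon$. Only finitely many $z$ occur, and we get

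$$z_0\ln|T|\le(z+2\varepsilon)(\beta-\kappa z^q+\varepsilon+o(1))L\le(A+C\varepsilon)L.$$

If $z_0<2\varepsilon$, Lemma 1.1(b) gives $z_0\ln|T|\le C\varepsilon L$. Letting $\varepsilon\downarrow0$ proves the upper bound.

*The lower bound.* Let $\psi$ be continuous, $r\ge2$ and $d=R/r$. Denote by $\psi_i$ the minimum of $\psi$ on $[(i-2)d,id]$. Choose positive rationals $z_1,\dots,z_r$ such that $z=(\sum z_i^q)^{1/q}$ satisfies $\kappa z^q<\beta$.

For $a=s_k$, fit into the time interval $[0,1]$ as many consecutive blocks as possible, each made of $r$ consecutive pieces of lengths $y_i=z_id^\beta w(a)$. There are $a^{-\beta+o(1)}$ blocks. Call a block *good* if the increment of $\tau$ over each of its pieces lies in $((1-1/r)ad,\ ad]$.

By the asymptotic form of (3.1), $P(\tau(y_i)\le(1-1/r)ad)$ is negligible compared with $P(\tau(y_i)\le ad)=a^{\kappa z_i^q+o(1)}$. The blocks are therefore good independently, each with probability $a^{\kappa z^q+o(1)}$. By Chebyshev's inequality and Borel–Cantelli, the number of good blocks is almost surely $a^{-(\beta-\kappa z^q)+o(1)}$.

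Let $T$ consist of the values of $\tau$ at the beginnings of the good blocks. Over a good block $\tau$ increases by more than $(r-1)ad\ge a$, so $T$ is $a$-separated. If $t\in T$ and $u$ lies in the $i$th piece of its block, then $(\tau(u)-t)/a\in[(i-2)d,id]$. Consequently

$$v_a(\varphi,t)=\int_0^1\psi\Big(\frac{\tau(u)-t}a\Big)du\ge w(a)\sum_i\psi_id^\beta z_i.$$

The same set $T$ serves for all $a\in(s_{k+1},s_k]$. Indeed, by uniform continuity of $\varphi$ and the bound on $m$, the value $v_a(\varphi,t)$ changes only by $o(w(a))$. Hence

$$\liminf_{a\to0}\frac{\Psi_a^0(\varphi)}{w(a)L}\ge(\beta-\kappa z^q)\sum_i\psi_id^\beta z_i.$$

By the duality of $\ell^q$ and $\ell^{1/\beta}$, the supremum of the right side over the $z_i$ is $A(\sum_i\psi_i^{1/\beta}d)^\beta$. This tends to $A\|\varphi\|$ as $r\to\infty$, which proves (3.2). □

For $\beta=1$ one has $\tau(u)=u$, and the formula of Theorem 3.1 becomes Stute's law for the uniform distribution. For $\beta=1/2$, $F$ is a constant multiple of the local time of Brownian motion at zero, stopped at level one. The theorem then reads

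$$\lim_{n\to\infty}\sqrt{\frac n2}\,\Big(\frac{a_n}{\ln a_n^{-1}}\Big)^{3/4}\sup_t|f_n(t)-\mathbb Ef_n(t)|=\Big(\frac2{27}\int K^4(x)\,dx\Big)^{1/4}\quad\text{a.s.}$$
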